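# A Short Proof of Statistical Optimality in Multipartite Ranking

Claude

*Autonomous unpublished manuscript*

### Abstract

Optimal ranking with ordered labels and unequal misranking costs is revisited. Uematsu and Lee showed that a ratio of two conditional expected costs minimizes the pairwise ranking risk when there are three labels, and for more labels under a condition on the costs. We prove their theorem by a single chain of three equalities and one inequality. Exchanging the two observations leaves only the antisymmetric part of the cost matrix, and the condition on the costs is precisely a factorization of that part. The argument treats every number of labels at once, requires no densities, and uses no earlier result on ranking. It also gives the minimum risk, the exact regret and all minimizers. A self-contained proof of the companion theorem for convex losses is included.

## 1 Introduction

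Product ratings, relevance grades and stages of a disease are labels with a natural order. In multipartite ranking, one looks for a score that places instances with high labels above those with low labels. Some inversions matter more than others, so each pair of labels is assigned its own cost. The basic theoretical question is which score minimizes the expected cost.

With two labels, the conditional probability of the upper label is an optimal score; see Clémençon et al. (2008). With more labels, Clémençon et al. (2013) studied optimality under a monotonicity assumption on likelihood ratios. Uematsu and Lee (2013, 2015) instead placed a condition on the costs, and identified an optimal score as a ratio of weighted sums of class probabilities. They used this theorem to connect pairwise ranking with ordinal regression. More recently, Lukasik et al. (2025) applied it to ranking with aggregated labels.

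Our purpose is to give a simpler proof of this result, which is Theorem 3 of Uematsu and Lee (2013). The proof in that report is the only earlier one known to us, and all numbering and comparisons below refer to it. It divides the pairs of instances into nine sets, decomposes a mixture of class densities, and compares the integrals of the components. This is done once for three labels and again for more. We show that the division and the decompositions become unnecessary when symmetry is applied first, at the level of the labels.

Section 2 sets up the problem. Section 3 states the theorem and two consequences of the proof, and Section 4 compares the argument with earlier work. Section 5 treats convex losses, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Review of Multipartite Ranking

Let $(X,Y)$ and $(X',Y')$ be independent and identically distributed on $\mathcal X\times\{1,\dots,K\}$, where $\mathcal X$ is any measurable space. Assume that $\rho=P(Y>Y')>0$. For $j<i$, let $c_{ji}\ge 0$ be the cost of placing label $j$ above label $i$, and put $c_{ji}=0$ for $j\ge i$. A ranking function is a measurable score $f$ on $\mathcal X$, and its risk is

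$$
R_0(f)=E\Big[c_{Y'Y}\Big\{I(f(X)<f(X'))+\tfrac12 I(f(X)=f(X'))\Big\}\,\Big|\,Y>Y'\Big]. \tag{1}
$$

Define the expected costs of an instance against the lowest and highest labels by

$$
a(x)=E[c_{1Y}\mid X=x],\qquad b(x)=E[c_{YK}\mid X=x].
$$

The score proposed by Uematsu and Lee is

$$
f_0^*(x)=\frac{a(x)}{b(x)}=\frac{\sum_{i=2}^{K}c_{1i}P(Y=i\mid x)}{\sum_{j=1}^{K-1}c_{jK}P(Y=j\mid x)}. \tag{2}
$$

We take the ratio to be $+\infty$ if $b(x)=0<a(x)$, and give it any fixed value if $a(x)=b(x)=0$. Only the order of the scores enters (1), so $\arctan f_0^*$ may be used if a finite score is wanted.

Let $S_f$ be $1$, $0$ or $-1$ according as $f(X)$ is greater than, equal to or less than $f(X')$. Finally, let

$$
D=a(X)b(X')-a(X')b(X).
$$

## 3 Optimality in Multipartite Ranking

**Theorem 1** (Uematsu and Lee 2013, Theorem 3). *Let $c_{1K}>0$. Suppose that either*

*(i) $K\le 3$, or*

*(ii) $K>3$ and*

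$$
c_{1K}c_{ji}=c_{1i}c_{jK}-c_{1j}c_{iK}\qquad\text{for all }1\le j<i\le K. \tag{3}
$$

*Then $R_0(f_0^*)\le R_0(f)$ for every ranking function $f$.*

The idea of the proof is that $S_f$ changes sign when the two observations are exchanged. Hence only the differences $c_{ji}-c_{ij}$ matter in comparing scores. Condition (3) expresses each difference as a $2\times2$ determinant with one column for each label. The observations are independent, so the columns can be averaged separately. This produces $D$, whose sign compares the two values of $a/b$.

The assumption $c_{1K}>0$ is implicit in the original theorem, whose proof divides by $c_{1K}$, and it cannot be dropped. For example, take $K=3$, $c_{12}=c_{23}=1$ and $c_{13}=0$, with two equally likely instances whose class probabilities are $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$. Then $f_0^*$ ties the two instances, although it is strictly better to place the second on top.

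The proof evaluates the risk of every score exactly, which gives the following refinement.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$
R_0(f_0^*)=\frac{E[c_{Y'Y}]}{2\rho}-\frac{E|D|}{4\rho\,c_{1K}},
\qquad
R_0(f)-R_0(f_0^*)=\frac{E\big[\,|D|-DS_f\big]}{4\rho\,c_{1K}}.
$$

*In particular, $f$ minimizes $R_0$ if and only if $f(X)>f(X')$ almost surely on the event $\{D>0\}$.*

Thus a pair ordered against the sign of $D$ contributes to the regret in proportion to $|D|$, and a tie contributes half as much.

The same calculation applies directly to costs built from weights and a scale. It does not require the end weights $w_1$ and $w_K$ to be positive.

**Corollary 2** (Uematsu and Lee 2013, Corollary 1). *Let $c_{ji}=w_iw_j(s_i-s_j)$ for $j<i$, where $s_1\le\dots\le s_K$ and all $w_i\ge0$. Then $R_0$ is minimized by*

$$
m(x)=\frac{E[s_Yw_Y\mid X=x]}{E[w_Y\mid X=x]},
$$

*with $m(x)=0$ where the denominator vanishes.*

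## 4 Relation to Earlier Arguments

### 4.1 The Original Proof

Uematsu and Lee first write the risk in terms of class densities. Their identities (10) and (11) split the integrand into a product term, a diagonal term and, for $K>3$, one remainder for each pair of labels. They then exchange $x$ and $x'$ in each component, set by set, and find that everything except the product term cancels.

The exchange and the product term are therefore theirs. The simplification comes from making the exchange before anything is expanded, so that the terms which would cancel are never introduced. Condition (3) then supplies the factorization itself, and case (i) is just the case in which (3) holds automatically. Table 1 records the difference.

Table 1: Ingredients of the two proofs of Theorem 1

| | Uematsu and Lee (2013) | Present proof |
|---|---|---|
| Distribution of $X$ | class densities or mass functions | arbitrary |
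| $K=3$ and $K>3$ | two calculations | one calculation |
| Orderings and ties | nine sets of pairs | the sign $S_f$ |
| Algebra | two decompositions of the integrand | condition (3), read for both orders of $i,j$ |
| Comparison of risks | six relations between integrals for $K=3$, nine for $K>3$ | $DS_f\le\lvert D\rvert$ |

### 4.2 Pairwise Rules and Weighted Utility

Conditioning on a pair of instances and choosing the cheaper order is the argument of Clémençon et al. (2008, Proposition 1). In general it yields a rule for pairs, which need not come from a score. Their Example 1 obtains a score for binary labels, together with formulas that Corollary 1 extends. It is also known that only the difference between the costs of the two orders matters; see the difference graphs of Duchi et al. (2010) and Lemma 3.1 of Dembczyński et al. (2012).

Passing from a determinant to a ratio is familiar in decision theory. It is how the weighted utility of Chew (1983) arises as a special case of skew-symmetric bilinear utility; see Fishburn (1988). None of these results is invoked in our proofs.

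## 5 Convex Risk Minimization

Uematsu and Lee also showed that a convex loss $l$ recovers the ordering of $f_0^*$ once certain terms are added to the risk. These terms amount to adding a symmetric matrix to the costs. Put $e_{ji}=e_{ij}=c_{1j}c_{iK}/c_{1K}$ for $j\le i$, and let

$$
\widetilde R_l(f)=\frac1\rho\,E\big[(c_{Y'Y}+e_{Y'Y})\,l(f(X)-f(X'))\big].
$$

The contributions of $e$ on $\{Y>Y'\}$, $\{Y=Y'\}$ and $\{Y<Y'\}$ are the three additional sums in their Theorem 4(ii). For $K=3$, all entries of $e$ vanish except $e_{22}=c_{12}c_{23}/c_{13}$, which gives their part (i).

**Theorem 2** (Uematsu and Lee 2013, Theorem 4). *Under the assumptions of Theorem 1, let $l:\mathbb R\to[0,\infty)$ be convex, non-increasing and differentiable, with $l'(0)<0$. If $f$ minimizes $\widetilde R_l$ among real-valued ranking functions, then $f(X)>f(X')$ almost surely on $\{D>0\}$. Consequently, $f$ minimizes $R_0$.*

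When neither ratio is $0/0$, the inequality $D>0$ is equivalent to $f_0^*(X)>f_0^*(X')$. The conclusion is thus the monotone relation in the original theorem, in the almost-everywhere sense of the bipartite calibration theorem from which it was derived.

That bipartite theorem is due to Uematsu and Lee (2017), and Gao and Zhou (2015) proved consistency under the same conditions on $l$. We keep the original reduction to product weights. To remain self-contained, we then prove the calibration step by the standard method of first-order conditions. Theorem 1 does not depend on this section, and our claim of a simpler proof concerns Theorem 1.

## 6 Conclusion

The optimal score in multipartite ranking can be read off from the antisymmetric part of the cost matrix. Under the condition of Uematsu and Lee, which is automatic for three labels, this part is a determinant formed from the first row and last column of the matrix. Their theorem follows by taking its conditional expectation. The same view explains their correction for convex losses: it turns the cost matrix into a product while leaving the antisymmetric part unchanged.

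## Appendix

### Proof of Theorem 1

Since $c_{11}=c_{KK}=0$, the equation in (3) is automatic if $j=1$ or $i=K$. For $K\le3$ there are no other pairs, so (3) holds in both cases. It follows that

$$
c_{1K}(c_{ji}-c_{ij})=c_{1i}c_{jK}-c_{1j}c_{iK}\qquad\text{for all }i,j, \tag{4}
$$

because this is (3) when $j<i$, and both sides are antisymmetric in $(i,j)$.

The expression in braces in (1) equals $(1-S_f)/2$, and $c_{Y'Y}=0$ unless $Y>Y'$. Hence

$$
2\rho\,R_0(f)=E[c_{Y'Y}]-E[c_{Y'Y}S_f], \tag{5}
$$

and we need to maximize $E[c_{Y'Y}S_f]$. We have

$$
\begin{aligned}
2c_{1K}\,E[c_{Y'Y}S_f]
&=E\big[c_{1K}(c_{Y'Y}-c_{YY'})\,S_f\big]\\
&=E\big[(c_{1Y}c_{Y'K}-c_{1Y'}c_{YK})\,S_f\big]\\
&=E[DS_f]\;\le\;E|D|.
\end{aligned} \tag{6}
$$

The first equality holds because exchanging $(X,Y)$ and $(X',Y')$ preserves their joint law and negates $S_f$. The second is (4). The third follows by conditioning on $(X,X')$ and using the independence of the two observations.

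By cross-multiplication, $D>0$ implies $f_0^*(X)>f_0^*(X')$. This includes the case $b(X)=0$, since $D>0$ forces $a(X)>0$ and $b(X')>0$. Symmetrically, $D<0$ implies $f_0^*(X)<f_0^*(X')$. Thus $DS_{f_0^*}=|D|$, and $f_0^*$ attains the bound in (6). □

### Proof of Corollary 1

By (5) and the equalities in (6),

$$
R_0(f)=\frac{E[c_{Y'Y}]}{2\rho}-\frac{E[DS_f]}{4\rho\,c_{1K}}.
$$

Both formulas follow from $DS_{f_0^*}=|D|$. The regret is zero exactly when, almost surely, $S_f=1$ on $\{D>0\}$ and $S_f=-1$ on $\{D<0\}$. These two requirements are equivalent by exchanging $X$ and $X'$. □

### Proof of Corollary 2

Identity (5) holds for any costs. In place of (4), we have $c_{ji}-c_{ij}=w_iw_j(s_i-s_j)$ for all $i,j$. Let $v(x)=E[w_Y\mid X=x]$. Then $E[s_Yw_Y\mid X=x]=v(x)m(x)$, with both sides zero when $v(x)=0$. The three steps of (6) give

$$
2E[c_{Y'Y}S_f]=E\big[v(X)v(X')\{m(X)-m(X')\}\,S_f\big].
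$$

Since $v\ge0$, the choice $f=m$ maximizes the integrand at every point. □

### Proof of Theorem 2

For all $i,j$ we have $c_{1K}(c_{ji}+e_{ji})=c_{1i}c_{jK}$. This is (3) if $j<i$, and the definition of $e$ if $j\ge i$. Put $W=a(X)b(X')$ and $T=f(X)-f(X')$. Conditioning on $(X,X')$ gives

$$
\rho\,c_{1K}\,\widetilde R_l(f)=E[W\,l(T)].
$$

This is finite for the minimizer $f$, by comparison with a constant score.

*First-order condition.* Let $g$ be bounded and measurable, and put $G=g(X)-g(X')$ and $H=W|l'(T)|$. For $0<\varepsilon\le1$, comparison of $f$ with $(1-\varepsilon)f+\varepsilon g$ shows that

$$
q_\varepsilon=W\,\frac{l(T+\varepsilon(G-T))-l(T)}{\varepsilon}
$$

has non-negative mean. The variable $q_1$ is integrable, and by convexity $q_\varepsilon$ decreases to $H(T-G)$ as $\varepsilon\downarrow0$. By monotone convergence, $H(T-G)$ is integrable with non-negative mean.

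Taking $g=0$ shows that $HT$ is integrable. So is $H$, because $|l'|$ is non-increasing and hence $H\le W|l'(-1)|+|HT|$. Therefore $E[HG]\le E[HT]<\infty$. This holds for every real multiple of $g$, which forces $E[HG]=0$, that is,

$$
E[Hg(X)]=E[Hg(X')]. \tag{7}
$$

Define functions with values in $[0,\infty]$ by

$$
U(t)=E\big[b(X')\,|l'(t-f(X'))|\big],\qquad V(t)=E\big[a(X)\,|l'(f(X)-t)|\big].
$$

Then $U$ is non-increasing and $V$ is non-decreasing. With the convention $0\cdot\infty=0$, we have $E[H\mid X]=a(X)U(f(X))$ and $E[H\mid X']=b(X')V(f(X'))$. Since $g$ in (7) is arbitrary,

$$
a(x)U(f(x))=b(x)V(f(x))<\infty\qquad\text{for almost every }x. \tag{8}
$$

*Positivity.* Let $N=\{z:b(z)>0,\ U(f(z))=0\}$. Then

$$
0=E\big[I(X\in N)\,U(f(X))\big]\ge|l'(0)|\,E\big[b(X')\,I(X\in N,\ X'\in N,\ T\le0)\big],
$$

so the event in the last indicator has probability zero. By exchanging $X$ and $X'$, its probability is at least $P(X\in N)^2/2$. Hence $N$ is a null set.

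*Ordering.* Let $x$ and $z$ satisfy (8), with $z\notin N$ and $a(x)b(z)>a(z)b(x)$. Then $a(x)>0$ and $b(z)>0$. Suppose that $f(x)\le f(z)$. Then $0<U(f(z))\le U(f(x))<\infty$, and (8) gives

$$
a(x)b(z)\,U(f(z))\le b(x)b(z)\,V(f(x))\le b(x)b(z)\,V(f(z))=a(z)b(x)\,U(f(z)).
$$

Dividing by $U(f(z))$ contradicts the choice of $x$ and $z$. Thus $f(X)>f(X')$ almost surely on $\{D>0\}$, and $f$ minimizes $R_0$ by Corollary 1. □
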